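# Distance Functions and Geodesics in Offset Bands: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mémoli and Sapiro proved that distances and geodesics on a compact sub-manifold of $\mathbb{R}^d$ are approximated by those computed in a band of width $h$ around it. The error in distance is $O(\sqrt h)$ when the manifold has no boundary or is strongly convex. We give a short, self-contained proof from the mean value and triangle inequalities. It uses no projection onto the manifold, no tubular neighborhood or reach, and no regularity theory for geodesics. It also removes the convexity hypothesis. The convergence theorems for point clouds, including random and noisy ones, are then deduced without Riemannian volume comparison or tube formulas.

## 1 Introduction

Range scanners and high-dimensional data sets present a manifold $\mathcal S$ as a finite cloud of points. Mémoli and Sapiro [7] proposed computing intrinsic distances from such data by placing a ball around each point and finding shortest paths in the union of the balls. The method rests on their main theorem, recalled in §2, which says that a path confined to a thin band around $\mathcal S$ cannot be much shorter than the best path on $\mathcal S$.

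Our proof has two steps. First, two points of $\mathcal S$ at Euclidean distance $r$ are at intrinsic distance at most $r+Kr^2$, as one sees by drawing a straight segment in a chart. Second, we cut a path in the band into pieces of length about $\ell$ and move each cut point to *any* point of $\mathcal S$ within distance $h$. The relative cost is about $2h/\ell+K\ell$, and $\ell\approx\sqrt h$ gives the theorem. The complete argument is in §3. Point clouds are treated in §4, random samples in §5 and noisy samples in §6.

We close with earlier work. The simplest previous route we know projects the path onto $\mathcal S$ and applies Federer's Lipschitz bound for the nearest-point map [5, Theorem 4.8(8)]; see [2, §2.3] and also [1, §5]. That route gives the better rate $O(h)$, but its work lies in the theory of positive reach. Appendix A compares the two proofs and recovers the linear rate.

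Our ingredients come from the analysis of neighborhood graphs. Bernstein, de Silva, Langford and Tenenbaum [4] cut a geodesic of $\mathcal S$ and move the cut points to a sample, and they sum chord-arc estimates along graph paths; see also Arias-Castro and Le Gouic [3, Propositions 1 and 2]. Those chord-arc estimates, like the quadratic one in [8, Proposition 6.3], rest on curvature bounds for geodesics. Segments in a chart are used in [3, Lemma 5] to compare topologies, and related stability results for path metrics appear in [6]. What we add is the observation that cutting a path *of the band*, and joining the moved points by chart segments, proves the whole distance estimate.

## 2 Preliminaries and Notation

### 2.1 Notation

Throughout, $\mathcal S\subset\mathbb R^d$ is a compact connected $C^2$ sub-manifold of dimension $k\ge1$, with possibly empty $C^2$ boundary. Its $k$-dimensional measure is $\mu$. We write $B(x,r)$ for the closed Euclidean ball and, for compact $A$,

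$$\Omega_A^h=\bigcup_{a\in A}B(a,h).$$

The distance $d_A(x,y)$ is the infimum of the lengths of paths in $A$ from $x$ to $y$. A path attaining it is a *minimizing geodesic*, and is parametrized on $[0,1]$ with constant speed. We put $\operatorname{diam}(\mathcal S)=\sup d_{\mathcal S}$.

By definition, each point of $\mathcal S$ has a neighborhood in $\mathcal S$ of the form $\phi(U)$. Here $U\subset\mathbb R^k$ is a closed ball or half-ball centered at $0$, and $\phi$ is a $C^2$ embedding that sends $0$ to the point. In both cases $U$ is convex, so the boundary will need no separate treatment.

Rescale the variable so that $\|D\phi(0)w\|\ge2\|w\|$ for all $w$, and shrink $U$ so that $\|D\phi-D\phi(0)\|\le1$. The mean value inequality then gives

$$\|\phi(u)-\phi(v)\|\ge\|u-v\|\qquad(u,v\in U).\tag{1}$$

Fix finitely many such charts whose interiors in $\mathcal S$ cover $\mathcal S$, and let $M$ bound their first and second differentials. By the Lebesgue number lemma there is $r_0>0$ such that any $p,q\in\mathcal S$ with $\|p-q\|\le r_0$ lie in a common chart. Two points of a chart are joined by a path of length at most $M\operatorname{diam}(U)$. Since $\mathcal S$ is connected, $\operatorname{diam}(\mathcal S)$ is therefore finite. Set

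$$K=\max\{M,\ \operatorname{diam}(\mathcal S)/r_0^2\}.$$

### 2.2 Prelude

The result to be proved collects Theorems 4 and 5 and Corollary 3 of [7].

**Theorem 1 ([7])**

1. *As $h\downarrow0$, $d_{\Omega^h_{\mathcal S}}\to d_{\mathcal S}$ uniformly on $\mathcal S\times\mathcal S$.*

2. *Suppose $x,y\in\mathcal S$ are joined by a unique minimizing geodesic $\gamma_{\mathcal S}$ of $\mathcal S$. If $\gamma_h$ is any minimizing geodesic of $\Omega_{\mathcal S}^h$ from $x$ to $y$, then $\gamma_h\to\gamma_{\mathcal S}$ uniformly as $h\downarrow0$.*

3. *Suppose $\partial\mathcal S=\emptyset$ or $\mathcal S$ is strongly convex. There is a constant $C_{\mathcal S}$ such that, for small $h$ and all $x\ne y$ in $\mathcal S$,*

$$0\le d_{\mathcal S}(x,y)-d_{\Omega^h_{\mathcal S}}(x,y)\le C_{\mathcal S}\sqrt h,\qquad 1\le\frac{d_{\mathcal S}(x,y)}{d_{\Omega^h_{\mathcal S}}(x,y)}\le1+C_{\mathcal S}\sqrt h.\tag{2}$$

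We will prove (2) for every $\mathcal S$ as in §2.1, without the extra hypothesis of part 3.

## 3 Sub-Manifolds with or without Boundary

We first compare intrinsic distances with chords.

**Lemma 1** *For all $p,q\in\mathcal S$,*

$$d_{\mathcal S}(p,q)\le\|p-q\|+K\|p-q\|^2.$$

**Proof:** If $\|p-q\|>r_0$, then $K\|p-q\|^2\ge\operatorname{diam}(\mathcal S)$ and we are done. Otherwise write $p=\phi(u)$ and $q=\phi(v)$ in a common chart, and let $c(t)=\phi(u+t(v-u))$ for $t\in[0,1]$. By (1), $\|\ddot c\|\le M\|u-v\|^2\le K\|p-q\|^2$. Since $q-p$ is the average of $\dot c$,

$$\|\dot c(t)-(q-p)\|\le K\|p-q\|^2\qquad(0\le t\le1).\tag{3}$$

So the speed of $c$, and hence its length, is at most $\|p-q\|+K\|p-q\|^2$. □

**Theorem 2** *For every $h>0$ and all $x,y\in\mathcal S$,*

$$d_{\Omega^h_{\mathcal S}}(x,y)\le d_{\mathcal S}(x,y)\le\big(1+\sqrt{2Kh}\big)^3\,d_{\Omega^h_{\mathcal S}}(x,y).$$

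**Proof:** The first inequality holds because $\mathcal S\subseteq\Omega^h_{\mathcal S}$. For the second, let $x\neq y$ and take any path in $\Omega^h_{\mathcal S}$ from $x$ to $y$, of finite length $L$. Given $\ell>0$, cut it into $N=\lceil L/\ell\rceil$ arcs of equal length.

Put $q_0=x$ and $q_N=y$. For $0<i<N$, let $q_i$ be any point of $\mathcal S$ within distance $h$ of the $i$-th cut point. By the triangle inequality, the numbers $r_i=\|q_i-q_{i-1}\|$ satisfy

$$r_i\le\ell+2h,\qquad\sum_{i=1}^Nr_i\le L+2h(N-1)\le\Big(1+\frac{2h}{\ell}\Big)L.$$

Lemma 1 now gives

$$d_{\mathcal S}(x,y)\le\sum_{i=1}^N(1+Kr_i)\,r_i\le(1+K\ell+2Kh)\Big(1+\frac{2h}\ell\Big)L.\tag{4}$$

With $s=\sqrt{2Kh}$ and $\ell=s/K$, the right side is $(1+s+s^2)(1+s)L\le(1+s)^3L$. Take the infimum over paths. □

**Proof of Theorem 1:** Theorem 2 gives (2) for all $h\le1$, with

$$C_{\mathcal S}=\max\{1,\operatorname{diam}(\mathcal S)\}\,\big((1+\sqrt{2K})^3-1\big).$$

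This proves parts 1 and 3.

For part 2 we use compactness, as in [7]. Put $\Lambda=d_{\mathcal S}(x,y)$. Each $\gamma_h$ starts at $x$ and is $\Lambda$-Lipschitz. By the Arzelà–Ascoli theorem, every sequence $h_j\to0$ has a subsequence along which $\gamma_{h_j}$ converges uniformly. The limit is a $\Lambda$-Lipschitz path in $\mathcal S$ from $x$ to $y$. Its length cannot be less than $\Lambda$, so it has length $\Lambda$ and constant speed, and therefore equals $\gamma_{\mathcal S}$. Since the sequence was arbitrary, $\gamma_h\to\gamma_{\mathcal S}$. □

**Remark 1** The argument also works when $\mathcal S$ is only $C^1$. Let $\omega$ be a nondecreasing modulus of continuity for the differentials of the charts. Then (3) holds with right side $\omega(\|p-q\|)\|p-q\|$. Taking $\ell=\sqrt h$, we obtain

$$d_{\mathcal S}\le(1+2\sqrt h)\big(1+\omega(\sqrt h+2h)\big)\,d_{\Omega^h_{\mathcal S}}$$

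whenever $\sqrt h+2h\le r_0$. Thus parts 1 and 2 of Theorem 1 remain true.

The proof of the main theorem is complete. We turn to its consequences for sampled manifolds.

## 4 Distance Functions on Point Clouds

Enlarging a set can only decrease its distances. Hence (2) gives the following.

**Corollary 1** *If $\mathcal S\subseteq\Sigma\subseteq\Omega^h_{\mathcal S}$ and $h\le1$, then $0\le d_{\mathcal S}-d_\Sigma\le C_{\mathcal S}\sqrt h$ on $\mathcal S\times\mathcal S$.*

This applies to $\Sigma=\Omega^h_{\mathcal P_n}$ for any cloud $\mathcal P_n=\{p_1,\dots,p_n\}\subset\mathcal S$ whose balls of radius $h$ cover $\mathcal S$. By compactness, such clouds exist for every $h$. This proves Corollary 1 and Theorem 6 of [7].

## 5 Random Sampling of Manifolds

For a random cloud, it remains to show that the balls cover $\mathcal S$. We use the standard net argument, as in [4, 7].

A *$\delta$-net* is a maximal subset of $\mathcal S$ whose points are at mutual Euclidean distances greater than $\delta$. The balls of radius $\delta/2$ around its points are disjoint, and those of radius $\delta$ cover $\mathcal S$.

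**Lemma 2** *Let $p_1,\dots,p_n$ be independent with law $\nu$, and let $m(r)=\inf_{z\in\mathcal S}\nu(B(z,r))$. For $0<\delta<\rho\le h$,*

$$\mathbb P\big(\mathcal S\not\subseteq\Omega^h_{\mathcal P_n}\big)\le\frac{e^{-n\,m(\rho-\delta)}}{m(\delta/2)}.\tag{5}$$

*In particular, if $n\ge2$ and $m(\rho/4)\ge(\ln n)/n$, this probability is at most $1/\ln n$.*

**Proof:** A $\delta$-net has at most $1/m(\delta/2)$ points. If $B(z,\rho-\delta)$ contains a sample for each net point $z$, then $\mathcal S$ is covered. Each of these balls contains no sample with probability at most $e^{-n\,m(\rho-\delta)}$, so the union bound gives (5). For the last claim take $\delta=\rho/2$. □

**Lemma 3** *There is $a>0$ such that $\mu(\mathcal S\cap B(z,r))\ge a\,r^k\mu(\mathcal S)$ for all small $r$ and all $z\in\mathcal S$.*

**Proof:** Write $z=\phi(u)$ in one of the fixed charts, and let $\lambda=r/(M\operatorname{diam}(U))$. For small $r$ we have $\lambda\le1$. The set $u+\lambda(U-u)$ then lies in $U$, has volume $\lambda^k\operatorname{vol}(U)$, and is mapped by $\phi$ into $B(z,r)$. By (1), $\phi$ does not decrease $k$-dimensional measure. □

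**Theorem 3** *There is a constant $A$, depending only on $\mathcal S$, with the following property. Let the $p_i$ be independent and uniform on $\mathcal S$, and let $h=h_n\to0$ with $h^k\ge A(\ln n)/n$. For large $n$, with probability at least $1-1/\ln n$,*

$$\sup_{\mathcal S\times\mathcal S}\big|d_{\mathcal S}-d_{\Omega^h_{\mathcal P_n}}\big|\le C_{\mathcal S}\sqrt h.$$

*In particular, the error tends to zero in probability.*

**Proof:** Take $A=4^k/a$. Lemma 3 gives $m(h/4)\ge(\ln n)/n$. Apply Lemma 2 with $\rho=h$, and then Corollary 1. □

**Remark 2** This is Theorem 7 of [7], where the hypothesis is written $h^k\gtrsim(\ln n)/n$ and $\partial\mathcal S=\emptyset$. Nothing is lost in the implicit constant. Without boundary, $m(r)\sim\omega_kr^k/\mu(\mathcal S)$ as $r\downarrow0$, where $\omega_k$ is the volume of the unit $k$-ball. Taking $\rho=h$ and $\delta=\theta h$ in (5), with $\theta$ small and fixed, shows that every $A>\mu(\mathcal S)/\omega_k$ works. The bound in [7, Proposition 2] has leading constant $2^k\mu(\mathcal S)/\omega_k$.

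## 6 Noisy Samples

Now let $\mathcal P_n\subset\Omega^\Delta_{\mathcal S}$, where $0<\Delta\le h$. Following [7], we measure the error by

$$\mathcal L_{\mathcal S}(\mathcal P_n;\Delta,h)=\sup\big|d_{\mathcal S}(x_i,x_j)-d_{\Omega^h_{\mathcal P_n}}(p_i,p_j)\big|.$$

The supremum is over all $i,j$ and all choices of points $x_i\in\mathcal S\cap B(p_i,\Delta)$.

### 6.1 Deterministic Setting

**Proposition 1** *If $\mathcal S\subseteq\Omega^h_{\mathcal P_n}$ and $h+\Delta\le1$, then*

$$\mathcal L_{\mathcal S}(\mathcal P_n;\Delta,h)\le C_{\mathcal S}\sqrt{h+\Delta}+2\Delta.\tag{6}$$

**Proof:** Let $\Sigma=\Omega^h_{\mathcal P_n}$. The segment from $p_i$ to $x_i$ lies in $\Sigma$, so $|d_\Sigma(p_i,p_j)-d_\Sigma(x_i,x_j)|\le2\Delta$. Since $\mathcal S\subseteq\Sigma\subseteq\Omega_{\mathcal S}^{h+\Delta}$, Corollary 1 finishes the proof. □

### 6.2 Random Setting

**Theorem 4** *There is a constant $A'$, depending only on $\mathcal S\subset\mathbb R^d$, with the following property. Let the $p_i$ be independent and uniform on $\Omega^\Delta_{\mathcal S}$, where $\Delta=\Delta_n\le h=h_n\to0$ and $\Delta^k\ge A'(\ln n)/n$. For large $n$, (6) holds with probability at least $1-1/\ln n$. In particular, $\mathcal L_{\mathcal S}(\mathcal P_n;\Delta,h)\to0$ in probability.*

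**Proof:** By Lemma 3, a $\Delta$-net has at most $2^k/(a\Delta^k)$ points. The balls of radius $2\Delta$ around them cover $\Omega^\Delta_{\mathcal S}$. On the other hand, $B(z,\Delta/4)\subset\Omega^\Delta_{\mathcal S}$ for every $z\in\mathcal S$. Comparing volumes gives

$$m(\Delta/4)\ge8^{-d}\,2^{-k}a\,\Delta^k.$$

Take $A'=8^d2^k/a$. Apply Lemma 2 with $\rho=\Delta$, and then Proposition 1. □

**Remark 3** This is Theorem 8 of [7], and again the constant can be tracked. With $y=\omega_d\Delta^d/\operatorname{vol}(\Omega^\Delta_{\mathcal S})$, we have $m(\theta\Delta)=\theta^dy$ for $0<\theta\le1$. By (5) with $\rho=\Delta$ and $\delta=\theta\Delta$ for small fixed $\theta$, it suffices that $\liminf ny/\ln n>1$. The estimate in [7, Appendix C] has the same leading constant.

## 7 Concluding Remarks

The approximation of distances by offset bands follows from the chord estimate of Lemma 1 alone. The proof of Theorem 2 uses nothing else about $\mathcal S$, and applies to any compact subset of a normed space that satisfies this estimate. This explains why co-dimension, orientability and convexity of the boundary play no role.

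## A Comparison with Projection-Based Proofs

The proof of (2) in [7] projects a minimizing geodesic of the band onto $\mathcal S$. It uses the regularity of the band's boundary, the $C^{1,1}$ regularity of shortest paths around obstacles, third derivatives of the squared distance function, and an integration by parts. Uniform convergence and the strongly convex case each need a further argument.

The proof through Federer's theory is shorter, but it rests on three facts:

1. $\mathcal S$, boundary included, has positive reach $\tau$. That is, every point at distance less than $\tau$ from $\mathcal S$ has a unique nearest point on $\mathcal S$.
2. The vector from that nearest point $p$ to the given point satisfies a quadratic inequality against all chords of $\mathcal S$ from $p$ [5, Theorem 4.8(7)].
3. Consequently, for $h<\tau$ the nearest-point map is $\tau/(\tau-h)$-Lipschitz on $\Omega^h_{\mathcal S}$ [5, Theorem 4.8(8)].

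None of these is used in §3, even implicitly. Indeed, Remark 1 covers manifolds of zero reach, such as the graph of $|t|^{3/2}$ over $[-1,1]$.

Nearest points do improve the rate, and Federer's computation can be added to our proof through (3). Suppose $2h<r_0$ and $2Kh<1$. Let $p,q\in\mathcal S$ be any nearest points to $z,w\in\Omega^h_{\mathcal S}$, where $\|z-w\|\le r_0-2h$. Then $\|p-q\|\le r_0$, so the path $c$ of Lemma 1 is defined.

The function $\|z-c(t)\|^2$ is smallest at $t=0$, so $\langle z-p,\dot c(0)\rangle\le0$. By (3),

$$\langle z-p,\,q-p\rangle\le Kh\|p-q\|^2.$$

Adding the same inequality with $(z,p)$ and $(w,q)$ exchanged, and using Cauchy–Schwarz, gives $(1-2Kh)\|p-q\|\le\|z-w\|$.

Now choose the $q_i$ in the proof of Theorem 2 to be nearest points. For large $N$ we get $r_i\le L/(N(1-2Kh))$. Letting $N\to\infty$ in the first inequality of (4) yields

$$d_{\mathcal S}\le\frac{d_{\Omega^h_{\mathcal S}}}{1-2Kh}\qquad\text{on }\mathcal S\times\mathcal S.$$

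This is the known linear rate. The extra step is not needed for any of the theorems of [7] proved above.
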